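# Failure of the square-root response law for critical directed percolation in up to four space dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $d$-dimensional lattice of two-state excitable sites driven by a Poisson stimulus of rate $h$. Time is discrete, the coupling is symmetric and of finite range, and there is no refractory state, so the medium is directed bond percolation in a field. We prove that the critical density of active sites obeys the mean-field bound $\rho\le C\sqrt h$ only if the triangle diagram is finite, which is the converse of a classical theorem. We also prove that a finite triangle diagram forces activity to spread at most diffusively, and hence forces $d\ge5$. Therefore $\limsup_{h\to0}\rho/\sqrt h=\infty$ for every $d\le4$. No scaling hypothesis or small parameter is used. For nearest-neighbor lattices with $d\le 4$, the critical dynamic range thus exceeds the mean-field one by an unbounded number of decibels, along a sequence of detection thresholds tending to zero. A strict inequality between exponents is not proved.

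## I. Introduction

A sensor whose output grows as a small power of its input can represent many decades of intensity. Kinouchi and Copelli [1] proposed that networks of excitable cells achieve this compression by working at the onset of self-sustained activity. On a random graph the response there is $\rho\sim h^{1/2}$.

Assis and Copelli [2] asked whether spatial structure can do better. Their simulations on hypercubic lattices agreed with the response exponents of directed percolation (DP), about $0.111$, $0.285$ and $0.45$ for $d=1,2,3$. They concluded that low dimension enlarges the critical dynamic range. Their analytical approximations give the exponent $1/2$ in every dimension, so this explanation rests on the premise that DP departs from mean-field theory in low dimensions.

Rigorous work has mostly concerned the opposite regime. The lower bound $\rho\ge c\sqrt h$ for small $h$ always holds [3]. The matching upper bound follows from the triangle condition [4,5]. The lace expansion verifies that condition in high dimensions, and for sufficiently spread-out couplings when $d>4$ [6–8]. On the low-dimensional side, the nearest-neighbor model in $d=1$ can be studied by planar methods [9].

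The closest result we know for $d=2,3,4$ is Sakai's hyperscaling inequality [10]. It shows that mean-field behavior of the survival probability and of the mean activity would require an avalanche of age $t$ to have radius at least of order $t^{2/d}$. For $d=2,3$ this is a contradiction if one *assumes* that avalanches spread diffusively. For $d=4$ it is not a contradiction even then. For the Ising model, divergence of the bubble diagram and its effect on mean-field bounds have been studied with random currents and reflection positivity [11,12], tools that are not available for DP.

Here we exclude the square-root law for all $d\le4$ without such an assumption. Section II states the results. Section III shows that a finite triangle diagram implies a diffusive bound. Section IV contains the main step, that the square-root law implies a finite triangle diagram. Estimates obtained by known methods are proved in the Appendix.

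## II. Model and main results

Fix a finite set $\mathcal V=-\mathcal V\subset\mathbb Z^d$ containing a nonzero vector. Let $R=\max_{x\in\mathcal V}\|x\|$, where $\|\cdot\|$ is the maximum norm. For the nearest-neighbor hypercubic lattice, $\mathcal V$ consists of the $2d$ unit vectors.

At each time step an active site $x$ excites each site of $x+\mathcal V$ with probability $p$, and the stimulus excites each site with probability $1-e^{-h}$. These events are independent. The excited sites are the active sites of the next step. This is a Greenberg–Hastings type automaton in which spikes last one step and a site can fire again at once.

Equivalently, each bond from $(x,t)$ to $(y,t+1)$ with $y-x\in\mathcal V$ is open with probability $p$. We write $\to$ for connection by an open directed path, and $\mathcal C$ for the set of vertices reached from $o=(0,0)$, including $o$. Tracing activity backward in time shows that, for $h>0$ and any initial state, the density of active sites converges to

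$$\rho(p,h)=1-E_p\,e^{-h|\mathcal C|}.\tag{1}$$

Let $p_c\in(0,1)$ be the threshold above which $\mathcal C$ is infinite with positive probability. Unless $p$ is displayed, we take $p=p_c$. Define

$$A_t=\{x:o\to(x,t)\},\qquad \tau_t(x)=P(x\in A_t),$$
$$\chi_t=E|A_t|,\qquad \theta_t=P(A_t\neq\emptyset).$$

For $p<p_c$, the sensitivity to weak stimuli is $\chi(p)=\lim_{h\to0}\rho(p,h)/h=\sum_t\chi_t(p)$. The triangle diagram is

$$\nabla=\sum_{s,t\ge0}\sum_x(\tau_s*\tau_t)(x)\,\tau_{s+t}(x),$$

where $*$ denotes convolution on $\mathbb Z^d$.

**Theorem 1.** *For every $d\ge1$ and every $\mathcal V$ as above, the following are equivalent:*

- (i) *there is $C$ such that $\rho(h)\le C\sqrt h$ for all $h>0$;*
- (ii) *there is $C$ such that $\chi(p)\le C/(p_c-p)$ for all $p<p_c$;*
- (iii) $\bar\chi:=\sup_t\chi_t<\infty$;
- (iv) $\nabla<\infty$.

The new part is that (i)–(iii) imply (iv).

**Theorem 2.** *If these conditions hold, then $\sum_x\|x\|\tau_t(x)\le C\sqrt t$ for all $t$, and $d\ge5$. Hence, for $d\le4$ and every $\mathcal V$, the triangle diagram diverges and*

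$$\limsup_{h\to0}\frac{\rho(h)}{\sqrt h}=\limsup_{p\uparrow p_c}\,(p_c-p)\chi(p)=\limsup_{t\to\infty}\chi_t=\infty .$$

The restriction $d\le4$ is optimal. For each $d\ge5$, condition (iii) holds for $\mathcal V=\{x:0<\|x\|\le R\}$ with $R$ large [7].

To express the result in decibels, consider the nearest-neighbor lattice. Its baseline activity vanishes at $p_c$ [13], so $\rho(h_\eta)=\eta$ has a unique solution for $0<\eta<1$. The critical dynamic range with detection threshold $\eta$ is

$$\Delta_\eta=10\log_{10}(h_{0.9}/h_\eta).$$

The conventional choice is $\eta=0.1$. A square-root response gives $\Delta_\eta=20\log_{10}(1/\eta)+O(1)$ as $\eta\to0$.

**Corollary.** *On the nearest-neighbor lattice, the excess $\Delta_\eta-20\log_{10}(1/\eta)$ is bounded below on $0<\eta\le0.1$ in every dimension. It is bounded above if $d$ is sufficiently large, and unbounded above if $d\le4$.*

*Proof.* The excess equals $10\log_{10}h_{0.9}+20\log_{10}[\rho(h_\eta)/\sqrt{h_\eta}]$. The lower bound follows from Eq. (A2). The upper bound is condition (i), which holds for large $d$ [5,6] and fails for $d\le4$ by Theorem 2. ∎

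We now collect the tools used below. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model and on the constants in the hypothesis in force, but on nothing else. Put

$$m_t=\max_x\tau_t(x),\qquad S(T)=\sum_{t=0}^T(t+1)m_t .$$

The model is invariant under time reversal and under $x\mapsto-x$. Bonds in disjoint time intervals are independent, so

$$\tau_{s+t}\le\tau_s*\tau_t,\quad \chi_{s+t}\le\chi_s\chi_t,\quad m_{s+t}\le\chi_sm_t,\quad m_{s+t}\le\theta_s\theta_t.\tag{2}$$

Also $\chi_t\ge1$ for all $t$. Otherwise continuity would give $\chi_t(p)<1$, and so $E_p|\mathcal C|<\infty$, for some $p>p_c$.

We write $\gamma_t$ for the position of a path $\gamma$ at time $t$. An *excursion* from $\gamma$ is an open path of length at least two whose endpoints, and no other vertices, lie on $\gamma$.

**Lemma 1.** *Condition on the intersection of $\{\gamma\text{ is open}\}$ with a decreasing event. This does not increase the expectation of any nonnegative increasing function of the bonds outside $\gamma$. In particular, an excursion between given times $a<a'$ has conditional probability at most $m_{a'-a}$.*

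*Proof.* Apply Harris' inequality [14], the positive correlation of increasing functions of independent variables, to the bonds outside $\gamma$. ∎

The lemma applies in particular to the event that $\gamma$ is the first open member of a totally ordered family of paths.

**Lemma 2.** *Conditions (i), (ii) and (iii) are equivalent. They imply*

$$\theta_t\le C/t,\qquad m_t\le C/t^2\qquad(t\ge1).\tag{3}$$

Lemma 2 is proved in the Appendix.

## III. Consequences of a finite triangle diagram

In this section we assume (iv). By Eq. (2),

$$\nabla\ge\sum_t(t+1)\|\tau_t\|_2^2,\qquad m_{2t}\le\|\tau_t\|_2^2,\qquad m_{2t+1}\le\chi_1m_{2t}.$$

Hence $S(\infty)<\infty$. Choose an integer $r_0\ge1$ with $\sum_{t>r_0}(t+1)m_t\le1/2$.

Call an open path $\gamma$ *tight at time $s$* if no excursion from it of length greater than $r_0$ begins before $s$ and ends after $s$. We use two facts.

- **(T1)** If an ordered family of paths has an open member, then with conditional probability at least $1/2$ its first open member is tight at $s$. This follows from Lemma 1.
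- **(T2)** If $\gamma$ is tight at $s$, every open path $\gamma'$ with the same endpoints satisfies $\|\gamma'_s-\gamma_s\|\le2Rr_0$.

### A. Mean activity

Apply (T1) to the paths from $o$ to $(x,s+t)$ through $(y,s)$, and sum over $x$ and $y$. By (T2), for each $x$ at most $(4Rr_0+1)^d$ sites $y$ carry such a path that is tight at $s$. Thus

$$\chi_{s+t}\ge c\,\chi_s\chi_t .$$

Iterating gives $(c\chi_t)^n\le c\chi_{nt}\le c(2Rnt+1)^d$ for all $n$, so $\chi_t\le1/c$. This proves (iii), recovering the known sufficiency of the triangle condition.

### B. Spatial spread

We cut paths at their highest point, as in the fluctuation theory of random walks [15] and in the Hammersley–Welsh argument for self-avoiding walks [16]. In percolation many open paths join the same two points, each with its own maximum. Tightness controls this multiplicity.

Let the *height* $H(x)$ be a coordinate of $x$ that does not vanish identically on $\mathcal V$. Pick $e\in\mathcal V$ with $H(e)\ge1$. Define

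$$\psi_t=\sum_xP\big(o\to(x,t)\text{ by a path on which }H\le0\big).$$

By time reversal, $\psi_t$ is also the corresponding sum for paths whose height is maximal at their last vertex.

Let $k=2Rr_0+1$, and fix $n$ and $x$. For each *label* $(y,s)$ with $0\le s\le n$, consider the paths from $o$ to $(x,n+2k)$ made of three parts:

1. a path to $(y,s)$ on which $H\le H(y)$;
2. a spike of $k$ steps $e$ followed by $k$ steps $-e$;
3. a path from $(y,s+2k)$ on which $H\le H(y)$.

Call the label *realized* if one of these paths is open and tight at time $s+k$. By (T1), the expected number of realized labels, summed over $x$, is at least

$$\tfrac12p_c^{2k}\sum_{s=0}^n\psi_s\psi_{n-s}.$$

Suppose that $(y,s)$ and $(y',s')$ are realized for the same $x$, with $H(y')\le H(y)$. By (T2), the path realizing $(y',s')$ has height at least $H(y)+k-2Rr_0>H(y')$ at time $s+k$. It must therefore be on its own spike at that time. Hence $|s-s'|<k$ and $\|y-y'\|\le2R(r_0+k)$.

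So at most $C$ labels are realized for each $x$, and none unless $o\to(x,n+2k)$. It follows that $\sum_{s\le n}\psi_s\psi_{n-s}\le C\chi_{n+2k}\le C$. Summing over $n\le2T$ gives

$$\sum_{t\le T}\psi_t\le C\sqrt T\qquad(T\ge1).\tag{4}$$

Now suppose that $o\to(x,T)$ and $1\le a\le H(x)$. Cut an open path at its first vertex $(y,t)$ of height at least $a$. The initial piece has maximal height at its last vertex, and $a\le H(y)<a+R$. Summing over $a,x,y,t$ and using Eq. (4),

$$\sum_x\max\{H(x),0\}\,\tau_T(x)\le R\,\bar\chi\sum_{t\le T}\psi_t\le C\sqrt T .$$

By symmetry, and summing over coordinates, $\sum_x\|x\|\tau_T(x)\le C\sqrt T$.

Since $\chi_T\ge1$, the function $\tau_T$ has mass at least $1/2$ in a cube of side $C\sqrt T$. Therefore $m_T\ge cT^{-d/2}$. This is compatible with $S(\infty)<\infty$ only if $d\ge5$. Theorem 2 will thus follow from Theorem 1.

## IV. Consequences of a square-root response

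We now assume (i)–(iii), so that Eq. (3) holds. Since $\nabla\le\bar\chi^2S(\infty)$, it suffices to prove that $S(T)$ is bounded. Equation (3) alone gives only $S(T)=O(\log T)$.

We first show that the increments of a long connection cannot be concentrated at many time scales. This does not yet bound $m_t$, because a concentrated part of $\tau_t$ might come from paths that never occur inside long connections. We therefore transplant such paths into a long connection, at a cost that is only a power of $\log S(T)$.

For a time horizon $T$, let $\mathbb Q$ be the product of $P$ and counting measure, on pairs $(\omega,x)$ of a bond configuration and a site. A *route* is an open path from $o$ to $(x,T)$. The *backbone* at time $l$ is the set of sites occupied by routes at that time, and $N_l$ is its size. Then

$$\int N_l\,d\mathbb Q=\chi_l\chi_{T-l}\le\bar\chi^2.\tag{5}$$

### A. Increments of a long connection

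Fix $s\le T$. For $0\le l\le s$, let $\mathcal F_l$ be generated by the bonds before time $l$ and the bonds after time $s$. For each $x$, the sequence $X_l=E[\sqrt{N_s}\mid\mathcal F_l]$ is a martingale. For a power of two $r$ with $2\le r\le s$, put

$$D(s,r)=\sum_xE\,(X_{s-r/2}-X_{s-r})^2,$$

and put $D(s,r)=0$ if $r>s$. Orthogonality of martingale increments and Eq. (5) give

$$\sum_rD(s,r)\le\bar\chi^2.\tag{6}$$

**Lemma 3.** *There is an integer $K\ge8$ with the following property. Let $0\le i<j\le T$ with $b=j-i\ge2K$, and let $r=r(b)$ be the power of two with $Kr\le b<2Kr$. Let $s$ satisfy $s-i\ge b/4$ and $j-s\ge b/4$. Let $\Gamma$ be any totally ordered family of paths of length $T$ from $o$, and let $\pi$ be the first route in $\Gamma$, if there is one. For $M\ge1$, set*

$$f(z)=\mathbb Q(\pi\text{ exists},\ \pi_j-\pi_i=z,\ N_i\le M,\ N_s\le M).$$

*Then*

$$b^2\|f\|_2^2\le CM^3D(s,r).\tag{7}$$

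*Proof.* Put $l=s-r$. Then $l-i\ge(K/4-1)r$ and $l-i\ge b/8$. For $u\in A_i$, let $\alpha_u$ be the set of sites reached at time $l$ from $(u,i)$.

*Step 1: good routes.* Call a route $\gamma$ *good* if

- (a) $|\alpha_{\gamma_i}|\le4\bar\chi b$, and
- (b) no excursion from $\gamma$ begins before time $i$ and ends at a time in $(l,s]$.

Condition on $\{\pi=\gamma,\ N_i\le M,\ N_s\le M\}$, an event to which Lemma 1 applies. Every site of $\alpha_{\gamma_i}$ is reached from some $(\gamma_t,t)$ with $i\le t\le l$ using only bonds outside $\gamma$. The conditional mean of $|\alpha_{\gamma_i}|$ is therefore at most $\bar\chi b$, and (a) fails with probability at most $1/4$.

By Eq. (3), (b) fails with probability at most

$$r\sum_{t>l-i}m_t\le\frac{C}{K/4-1}.$$

Fix $K$ so that this is at most $1/4$. Then $\gamma$ is good with conditional probability at least $1/2$.

*Step 2: blocks.* Give the sites independent uniform priorities, independent of the bonds. Assign each $y\in A_l$ to the site $u\in A_i$ of highest priority with $y\in\alpha_u$. This partitions $A_l$ into blocks $B_u\subset\alpha_u$.

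Let $\mathcal E$ be the event that $\pi$ exists and is good, that $N_i,N_s\le M$, and that $\pi_i$ has the highest priority in the backbone at time $i$. By Step 1,

$$f(z)\le2M\sum_xP(\mathcal E,\ \pi_j-\pi_i=z).\tag{8}$$

Let $N_s^u$ count the backbone sites at time $s$ that are reached from $(A_l\setminus B_u)\times\{l\}$. We claim that $N_s^u\le N_s-1$ on $\mathcal E\cap\{\pi_i=u\}$.

Indeed, let $\sigma$ be any open path from $o$ to $(\pi_s,s)$. By (b), its last meeting with $\pi$ up to time $l$ occurs at a time at least $i$. Thus $\sigma_l\in\alpha_u$. Every $u'\in A_i$ with $\sigma_l\in\alpha_{u'}$ lies in the backbone, so $\sigma_l\in B_u$. Hence $\pi_s$ is not counted by $N_s^u$, as claimed.

Let $\mathcal G$ be generated by $\mathcal F_l$ and the priorities. Define

$$q(u,v)=P(\mathcal E,\ \pi_i=u,\ \pi_j=v\mid\mathcal G).$$

Set $\delta_u=E[\sqrt{N_s}-\sqrt{N_s^u}\mid\mathcal G]$ if $u\in A_i$ and $|B_u|\le4\bar\chi b$, and $\delta_u=0$ otherwise. Since $\sqrt N-\sqrt{N-1}\ge1/(2\sqrt M)$ for $1\le N\le M$, the claim gives

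$$\sum_vq(u,v)\le2\sqrt M\,\delta_u.\tag{9}$$

*Step 3: each block contributes variance.* Condition on $\mathcal G$ and number the blocks $1,2,\dots$. At stage $k$, reveal all bonds between times $l$ and $l+r/2$ that start in block $k$ or at one of its descendants. Let $\mathcal H_k$ be the information after stage $k$, with $\mathcal H_0=\mathcal G$, and put $Y_k=E[\sqrt{N_s}\mid\mathcal H_k]$.

Let $Z_k\in\mathcal H_k$ be the event that every descendant of block $k$ at time $l+r/2$ also descends from an earlier block. On $Z_k$ we have $N_s=N_s^k$.

Given $\mathcal H_{k-1}$, the unrevealed bonds are independent, $Z_k$ is decreasing in them, and $N_s^k$ is increasing in them. A path from block $k$ to a vertex that does not descend from an earlier block uses only unrevealed bonds. If $|B_k|\le4\bar\chi b$, Harris' inequality therefore gives

$$P(Z_k\mid\mathcal H_{k-1})\ge(1-\theta_{r/2})^{4\bar\chi b}\ge c.$$

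Here we used $b<2Kr$, $\theta_{r/2}\le C/r$ and $\theta_{r/2}\le\theta_1<1$. Harris' inequality also gives

$$E[(Y_{k-1}-Y_k)1_{Z_k}\mid\mathcal H_{k-1}]\ge P(Z_k\mid\mathcal H_{k-1})\;E\big[\sqrt{N_s}-\sqrt{N_s^k}\,\big|\,\mathcal H_{k-1}\big].$$

By the Cauchy–Schwarz and Jensen inequalities, $E[(Y_k-Y_{k-1})^2\mid\mathcal G]\ge c\,\delta_k^2$. Moreover $Y_0=X_l$ and $Y_k=E[X_{l+r/2}\mid\mathcal H_k]$. Summing the orthogonal increments yields

$$\sum_xE\sum_u\delta_u^2\le C\,D(s,r).\tag{10}$$

*Step 4: counting.* If $q(u,v)>0$, then four $\mathcal G$-measurable events occur:

- $o\to(u,i)$;
- $(u,i)$ has a descendant at time $l$;
- $(v,j)$ has an ancestor at time $s$;
- $(v,j)\to(x,T)$.

They depend on disjoint time intervals. Hence, for each $z$,

$$\sum_x\sum_uP\big(q(u,u+z)>0\big)\le\bar\chi^2\theta_{l-i}\,\theta_{j-s}\le Cb^{-2}.$$

By Eq. (8) and the Cauchy–Schwarz inequality,

$$f(z)^2\le CM^2b^{-2}\sum_xE\sum_uq(u,u+z)^2 .$$

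Sum over $z$. Equation (9) gives $\sum_vq(u,v)^2\le4M\delta_u^2$, and Eq. (10) then gives Eq. (7). ∎

Reversing time and moving $(x,T)$ to the origin preserves $\mathbb Q$, and maps ordered families to ordered families. Lemma 3 therefore also holds with $N_j$ in place of $N_i$ and $D(T-s,r)$ in place of $D(s,r)$.

### B. Paths that can be transplanted

Order $\mathcal V$ arbitrarily, and order paths lexicographically by their steps. Let $w(\gamma)$ be the probability that $\gamma$ is the first open path between its endpoints. Any piece of such a path is itself the first open path between its own endpoints. Thus $w$ is submultiplicative under concatenation. The sum of $w$ over paths of length $t$ from $o$ is $\chi_t$.

Consider a random path $\gamma$ from $o$ of deterministic length $n$. Let $\mu_b^+$ be the law of $\gamma_b-\gamma_0$, and $\mu_b^-$ the law of $\gamma_n-\gamma_{n-b}$. Call $\gamma$ *regular*, with constant $C_0$, if its law is at most $C_0w$ and

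$$\sum_{b=0}^n(b+1)\big(\|\mu_b^+\|_2^2+\|\mu_b^-\|_2^2\big)\le C_0.\tag{11}$$

An initial or final piece of a regular path, translated to start at $o$, has law at most $C_0\bar\chi w$.

**Lemma 4.** *There is $C_0$ such that the following holds. If $T\ge3$ and $U$ is a finite set with $\sum_{x\in U}\tau_T(x)\ge1/8$, then there is a regular path with constant $C_0$, of length between $T/3$ and $T$, whose total displacement takes at most $C_0|U|$ values.*

*Proof.* Let $\pi$ be the lexicographically first route, and let $M=384\bar\chi^2$. Call a time $l$ *calm* if the average of $N$ is at most $M$ on every integer interval of $[0,T]$ containing $l$.

The other times are covered by intervals with average greater than $M$. A minimal such cover contains each time at most twice, so at most $(2/M)\sum_lN_l$ times are not calm. By Eq. (5), all but at most $(T+1)/6$ times $l$ satisfy

$$\mathbb Q(l\text{ is not calm})\le1/32.\tag{12}$$

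For $0\le i\le i+b\le T$, put

$$f^+_{i,b}(z)=\mathbb Q(\pi\text{ exists},\ i\text{ is calm},\ \pi_{i+b}-\pi_i=z).$$

Suppose that $b\ge2K$ and that $i$ is calm. Then $N_i\le M$, and at most $(b+1)/10$ times $s\in[i,i+b]$ have $N_s>10M$. So at least $b/4$ times $s$ in the middle half of that interval have $N_s\le10M$.

It follows that $f^+_{i,b}$ is at most $4/b$ times the sum, over the middle half, of the functions $f$ of Lemma 3 with cutoff $10M$. Therefore

$$\|f^+_{i,b}\|_2^2\le Cb^{-3}\sum_{i<s<i+b}D(s,r(b)).$$

For fixed $b$, each $s$ occurs for at most $b$ values of $i$. For fixed $r$, the sum of $1/b$ over those $b$ with $r(b)=r$ is at most one. For $b<2K$ we use $\|f^+_{i,b}\|_2\le\bar\chi$. Equation (6) now gives

$$\sum_i\sum_b(b+1)\|f^+_{i,b}\|_2^2\le C(T+1).$$

At least $(T+1)/6$ times $i\le T/3$ satisfy Eq. (12). One of them also satisfies $\sum_b(b+1)\|f^+_{i,b}\|_2^2\le C$, and we fix it. By time reversal, we can fix $j\ge2T/3$ satisfying Eq. (12) and $\sum_b(b+1)\|f^-_{j,b}\|_2^2\le C$, where

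$$f^-_{j,b}(z)=\mathbb Q(\pi\text{ exists},\ j\text{ is calm},\ \pi_j-\pi_{j-b}=z).$$

Define

$$U'=\Big\{z:\sum_{x\in U}(\tau_i*\tau_{T-j})(x-z)\ge\frac1{32\bar\chi}\Big\}.$$

Then $|U'|\le32\bar\chi^3|U|$, and

$$\mathbb Q(\pi\text{ exists},\ x\in U,\ \pi_j-\pi_i\notin U')\le\sum_z\frac{\tau_{j-i}(z)}{32\bar\chi}\le\frac1{32}.$$

Consider the event that $\pi$ exists, $i$ and $j$ are calm, and $\pi_j-\pi_i\in U'$. Its $\mathbb Q$-measure is finite and at least $1/8-3/32=1/32$. Condition $\mathbb Q$ on this event, and let $\gamma$ be the piece of $\pi$ between times $i$ and $j$, translated to start at $o$.

The law of $\gamma$ is at most $32\chi_i\chi_{T-j}\,w$. Also $\mu_b^+\le32f^+_{i,b}$ and $\mu_b^-\le32f^-_{j,b}$, and the displacement of $\gamma$ lies in $U'$. ∎

The next lemma will bound the size of the backbone where two regular paths are joined.

**Lemma 5.** *If $\mu_0,\dots,\mu_n$ are probability measures on $\mathbb Z^d$ with $\sum_b(b+1)\|\mu_b\|_2^2\le C_0$, then*

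$$\Big\|\sum_{b=0}^n\tau_b*\mu_b\Big\|_2^2\le C\log\big(2+S(n)\big).$$

*Proof.* Let $G_k$ be the part of the sum with $2^k\le b+1<2^{k+1}$. By the Young and Cauchy–Schwarz inequalities,

$$\|G_k\|_1\le\bar\chi2^k,\qquad\sum_k2^k\|G_k\|_\infty\le S(n),\qquad\sum_k\|G_k\|_2^2\le\bar\chi^2C_0 .$$

Let $J\ge0$ be an integer. Bound $\langle G_{k'},G_k\rangle$ by $\frac12(\|G_{k'}\|_2^2+\|G_k\|_2^2)$ when $|k-k'|\le J$, and by $\|G_{k'}\|_1\|G_k\|_\infty$ when $k'<k-J$. This gives

$$\Big\|\sum_kG_k\Big\|_2^2\le(2J+1)\bar\chi^2C_0+2^{1-J}\bar\chi S(n).$$

Take $J=\lceil\log_2S(n)\rceil$. ∎

### C. Closing the estimate

Let $U_k$ be a set of smallest cardinality on which $\tau_{2^k}$ has mass at least $1/8$. We choose it to consist of sites with the largest values of $\tau_{2^k}$. Fix $n$, and put

$$T=2^{n+1},\qquad s=2^n,\qquad\Lambda=\log\big(2+S(T)\big)>1 .$$

We claim that

$$\sum_{k\le n}\frac{4^k}{|U_k|}\le C\Lambda^{10}.\tag{13}$$

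Terms with $2^k<6K$ contribute a constant. For any other $k\le n$, Lemma 4 gives a regular path of length $b\in[2^k/3,2^k]$ whose displacement lies in a set $U'$ with $|U'|\le C_0|U_k|$. Put $i=s-\lfloor b/2\rfloor$ and $j=i+b$. Applied to the whole support of $\tau_{3T}$, Lemma 4 also gives a regular path of length at least $T$.

Build a path $\gamma$ of length $T$ from $o$ by concatenating three independent pieces:

1. the last $i$ steps of the long regular path;
2. the regular path of length $b$;
3. the first $T-j$ steps of another copy of the long regular path.

Given $\gamma$, set $x=\gamma_T$. Sample $\omega$ from $P$ conditioned on each piece being the first open path between its endpoints. Let $\nu$ be the joint law.

**The backbone at the junctions.** Take a route through a backbone site $y$ at time $i$. Consider its last meeting with $\gamma$ up to time $i$ and its first meeting from time $i$ on. Either $y=\gamma_i$, or the part between these meetings is an excursion. Lemma 1 gives

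$$E_\nu[N_i\mid\gamma]\le\sum_y\sum_{a=0}^{i}\sum_{a'=0}^{T-i}\tau_a(y-\gamma_{i-a})\,\tau_{a'}(\gamma_{i+a'}-y).$$

The steps of $\gamma$ before and after time $i$ are independent. Averaging and applying the Cauchy–Schwarz inequality gives $E_\nu N_i\le\|G^-\|_2\|G^+\|_2$, where

$$G^-=\sum_a\tau_a*\mathrm{law}(\gamma_i-\gamma_{i-a}),\qquad G^+=\sum_a\tau_a*\mathrm{law}(\gamma_{i+a}-\gamma_i).$$

By Eq. (11) and Lemma 5, both $G^-$ and the part of $G^+$ with $a\le b$ have $\ell^2$ norm at most $C\sqrt\Lambda$. By Eq. (2), the rest of $G^+$ is bounded pointwise by

$$\tau_b*\mathrm{law}(\gamma_j-\gamma_i)*\sum_a\tau_a*\mathrm{law}(\gamma_{j+a}-\gamma_j).$$

The first two factors have total mass at most $\bar\chi$, and Lemma 5 applies to the last. The same argument works at time $j$. Hence

$$E_\nu N_i\le C_1\Lambda,\qquad E_\nu N_j\le C_1\Lambda.\tag{14}$$

**Comparison with $\mathbb Q$.** Let $\Gamma$ be the family of paths of length $T$ from $o$ whose increment over $[i,j]$ lies in $U'$. Let $\pi$ be the first route in $\Gamma$.

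Each piece of $\gamma$ has law at most $Cw$. The event on which $\omega$ was conditioned has probability equal to the product of the three weights $w$. Moreover, given $(\omega,x)$, the path $\gamma$ is determined by the two backbone sites $\gamma_i$ and $\gamma_j$. Thus, for any set $\mathcal A$ of pairs $(\omega,x)$,

$$\nu(\mathcal A)\le C\int_{\mathcal A\cap\{\pi\text{ exists}\}}N_iN_j\,d\mathbb Q .$$

Take $\mathcal A=\{N_i,N_j\le4C_1\Lambda\}$. By Eq. (14), $\nu(\mathcal A)\ge1/2$, so

$$\mathbb Q(\pi\text{ exists},\ N_i\le4C_1\Lambda)\ge c_1\Lambda^{-2}.$$

Choose $M=C\Lambda^2$, with $C$ large enough that $M\ge4C_1\Lambda$ and $\bar\chi^2/M\le c_1\Lambda^{-2}/2$. By Eq. (5), the function $f$ of Lemma 3 then has mass at least $c_1\Lambda^{-2}/2$. It is supported on $U'$, so $\|f\|_2^2\ge c\Lambda^{-4}/|U_k|$. Equation (7) gives

$$\frac{4^k}{|U_k|}\le C\Lambda^{10}D(s,r(b)).$$

Since $2^k/(6K)<r(b)\le2^k/K$, each value of $r$ arises from at most three values of $k$. The times $s$ and $T$ are the same for all $k$. Equation (6) therefore proves Eq. (13).

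**From $|U_k|$ to $m_t$.** Remove from $U_k$ a site where $\tau_{2^k}$ is smallest. The remaining set has mass less than $1/8$, and outside it $\tau_{2^k}\le\bar\chi/|U_k|$. Splitting one factor of $\tau_{2^k}*\tau_{2^k}$ accordingly,

$$m_{2^{k+1}}\le\tfrac18m_{2^k}+\frac{\bar\chi^2}{|U_k|}.$$

With $g_k=4^km_{2^k}$, this reads $g_{k+1}\le g_k/2+4\bar\chi^2\,4^k/|U_k|$. Summing and using Eq. (13) gives $\sum_{k\le n+1}g_k\le C\Lambda^{10}$.

Finally, $m_t\le\bar\chi m_{2^k}$ for $t\ge2^k$, by Eq. (2). Therefore

$$S(T)\le1+2\bar\chi\sum_{k\le n+1}g_k\le C\log^{10}\big(2+S(T)\big).$$

The constant does not depend on $n$, and $S(T)$ is finite. Hence $S(T)$ is bounded and $\nabla<\infty$. Together with Lemma 2 and Section III, this proves Theorems 1 and 2. ∎

## V. Concluding remarks

For symmetric finite-range directed bond percolation, the triangle condition is necessary as well as sufficient for a square-root response, and it fails whenever $d\le4$. Combined with the lace expansion, this shows that four is the largest dimension in which no such model has a square-root response. It establishes, in an asymptotic form, the advantage of low-dimensional media that Assis and Copelli observed numerically.

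The result has three limits. It is a statement about a limit superior, so it does not show that $\rho(h)/\sqrt h$ tends to infinity. It does not give a response exponent strictly below $1/2$, which is expected for $d=2,3$, while only a logarithmic correction is expected for $d=4$. It also does not order the dynamic ranges of different dimensions at the fixed threshold $\eta=0.1$.

Finite range is essential in Section III B, where a path cannot jump far past a level. Section IV does not use the value of $d$. Both sections rely on Harris' inequality, and so on the absence of a refractory state. The three-state models of Ref. [2] would require a substitute for this monotonicity.

## Appendix: Proof of Lemma 2

For undirected percolation, the equivalence of (i) and (ii) is proved in Refs. [17,18]. We give direct arguments for the directed model.

**(i) implies (iii).** The argument is close in spirit to Ref. [19]. Mark each vertex independently with probability $1-e^{-h}$. Let $\gamma$ be a path from $o$ to $(x,t)$.

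Given that $\gamma$ is open, $\mathcal C$ is unmarked exactly when none of the $t+1$ vertices of $\gamma$ reaches a mark through bonds outside $\gamma$. These are $t+1$ decreasing events, each of probability at least $1-\rho$. Apply Harris' inequality to them and to the event that no earlier path to $(x,t)$ is open. Summing over $\gamma$,

$$P\big(o\to(x,t),\ \mathcal C\text{ is unmarked}\big)\ge\tau_t(x)(1-\rho)^{t+1}.$$

Sum over $(x,t)$ and use $ye^{-y}\le1-e^{-y}$ with Eq. (1):

$$\sum_t\chi_t(1-\rho)^{t+1}\le E\big[|\mathcal C|e^{-h|\mathcal C|};\,|\mathcal C|<\infty\big]\le\rho/h.\tag{A1}$$

Since $\chi_t\ge1$, this gives in every dimension, and without any hypothesis,

$$\rho^2\ge h(1-\rho).\tag{A2}$$

Now assume $\rho(h)\le L\sqrt h$, and take $h=(2LT)^{-2}$. Then $(1-\rho)^{t+1}\ge1/2$ for $t<T$, so Eq. (A1) gives $\sum_{t<T}\chi_t\le4L^2T$. By Eq. (2),

$$\sqrt{\chi_{T-1}}\le\frac1T\sum_{t<T}\sqrt{\chi_t\chi_{T-1-t}}\le4L^2 .$$

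**(iii) implies (ii).** Suppose that $p\le p_c$ and $\chi_T(p)\ge1/2$. For $0\le l<T$, let $n_l$ count the bonds, open or closed, from $A_l\times\{l\}$ to vertices at time $l+1$ that are connected to $(x,T)$. Then

$$\sum_xP_p(n_l\ge1)\ge\tfrac12,\qquad\sum_xE_p\,n_l\le|\mathcal V|\bar\chi^2 .$$

With $M=4|\mathcal V|\bar\chi^2$, it follows that $\sum_xP_p(1\le n_l\le M)\ge1/4$.

Given the bonds in all other time layers, the connection has probability $1-(1-p)^{n_l}$. Differentiating layer by layer,

$$\frac{d\chi_T}{dp}=\sum_{l<T}\sum_xE_p\big[n_l(1-p)^{n_l-1}\big]\ge\frac T4(1-p_c)^M=cT .$$

By monotonicity, the same bound holds throughout $[p,p_c]$. Hence $cT(p_c-p)\le\bar\chi$. For each $p<p_c$ there is consequently a $T\le C/(p_c-p)$ with $\chi_T(p)<1/2$. Submultiplicativity then gives $\chi(p)\le2\bar\chi T$.

**(ii) implies (i).** We use the entropy method of Refs. [18,20]. Explore $\mathcal C$ bond by bond, stopping when it is exhausted or $n$ vertices have been found. At most $|\mathcal V||\mathcal C|$ bonds are examined. By the chain rule, the relative entropy of the exploration at $p<p_c$ with respect to that at $p_c$ is at most $C(p_c-p)^2\chi(p)$.

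Relative entropy dominates $(\sqrt{P_p(\mathcal A)}-\sqrt{P_{p_c}(\mathcal A)})^2$ for every event $\mathcal A$ determined by the exploration. Therefore

$$P_{p_c}(|\mathcal C|\ge n)\le2\chi(p)/n+C(p_c-p)^2\chi(p).$$

Taking $p=p_c(1-n^{-1/2})$ bounds the right side by $Cn^{-1/2}$. For $h\le1$,

$$\rho(h)\le h\sum_{n=1}^{\lceil1/h\rceil}P(|\mathcal C|\ge n)\le C\sqrt h .$$

For $h>1$ the bound is trivial.

**(i) implies Eq. (3).** We use the recursion of Kozma and Nachmias [21]. If $\rho(h)\le L\sqrt h$, then Eq. (1) gives $P(|\mathcal C|\ge y)\le2L/\sqrt y$ for all $y>0$.

If $A_{3t}\ne\emptyset$ and $|\mathcal C|<\varepsilon t^2$, there is a time $l\in[t,2t)$ with $1\le|A_l|\le\varepsilon t$. The Markov property at the first such time gives

$$\theta_{3t}\le\frac{2L}{\sqrt\varepsilon\,t}+\varepsilon t\,\theta_t^2 .$$

Take $B=(6L+3)^3$ and $\varepsilon=B^{-4/3}$. Then $t\theta_t\le B$ implies $3t\theta_{3t}\le B$. Induction from $t=1$ and monotonicity give $\theta_t\le3B/t$. The bound on $m_t$ follows from the last inequality in Eq. (2). ∎

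## References

[1] O. Kinouchi and M. Copelli, Nature Phys. **2**, 348 (2006).

[2] V. R. V. Assis and M. Copelli, *Dynamic range of hypercubic stochastic excitable media*, arXiv:0707.0309.

[3] M. Aizenman and D. J. Barsky, Commun. Math. Phys. **108**, 489 (1987).

[4] M. Aizenman and C. M. Newman, J. Stat. Phys. **36**, 107 (1984).

[5] D. J. Barsky and M. Aizenman, Ann. Probab. **19**, 1520 (1991).

[6] B. G. Nguyen and W.-S. Yang, Ann. Probab. **21**, 1809 (1993).

[7] R. van der Hofstad and G. Slade, Ann. Inst. H. Poincaré Probab. Statist. **39**, 413 (2003).

[8] L.-C. Chen, S. Handa, and Y. Kamijima, arXiv:2106.14211.

[9] H. Duminil-Copin, V. Tassion, and A. Teixeira, *The box-crossing property for critical two-dimensional oriented percolation*, arXiv:1610.10018.

[10] A. Sakai, J. Stat. Phys. **106**, 201 (2002); see also arXiv:1709.08291.

[11] M. Aizenman and H. Duminil-Copin, Ann. Math. **194**, 163 (2021).

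[12] H. Duminil-Copin and R. Panis, *New lower bounds for the (near) critical Ising and $\varphi^4$ models' two-point functions*, Commun. Math. Phys. (2025).

[13] C. Bezuidenhout and G. Grimmett, Ann. Probab. **18**, 1462 (1990); G. Grimmett and P. Hiemer, in *In and Out of Equilibrium*, edited by V. Sidoravicius (Birkhäuser, 2002), p. 273.

[14] T. E. Harris, Proc. Cambridge Philos. Soc. **56**, 13 (1960).

[15] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II (Wiley, 1971), Chap. XII.

[16] J. M. Hammersley and D. J. A. Welsh, Quart. J. Math. **13**, 108 (1962).

[17] T. Hutchcroft, Probab. Math. Phys. **1**, 147 (2020).

[18] T. Hutchcroft, *On the derivation of mean-field percolation critical exponents from the triangle condition*, arXiv:2106.06400.

[19] H. Vanneuville, *Exponential decay of the volume for Bernoulli percolation via stochastic comparison*, arXiv preprint (2023).

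[20] V. Dewan and S. Muirhead, Probab. Theory Relat. Fields **185**, 41 (2023).

[21] G. Kozma and A. Nachmias, Invent. Math. **178**, 635 (2009).
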